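# Markovian Plausibility Measures by Fractions: A Short Proof of Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern's model of belief change rests on the theorem that a table of transition plausibilities in an algebraic domain determines a unique Markovian plausibility measure. We give a short, self-contained proof in which conditional plausibilities are fractions. It applies to finite state spaces and to every algebraic domain whose top element is a multiplicative unit, with conditioning on events that are not null. The original statement needs one correction: the fractions may lie outside the given domain. We show that it holds exactly when they lie inside, so the proof covers all of its true instances. The method also gives a complete proof that Markovian measures can simulate any qualitative measure whose null events are closed under union. Finally, we show that the existence theorem for "safe" constraints on transitions is false, and prove it under a stronger condition, which is necessary when the possible transitions form a strongly connected graph.

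## 1 INTRODUCTION

An agent who is surprised by an observation may conclude that she was mistaken earlier, or that the world has changed. The first response is studied in *belief revision* [Alchourrón, Gärdenfors, and Makinson 1985] and the second in *belief update* [Katsuno and Mendelzon 1991]. Friedman and Halpern [1996], FH from now on, accommodate both. Their agent assigns a plausibility to each state transition, forms a Markovian prior over runs, and conditions on what she sees. We take their main theorem to be the one that makes this procedure well defined: the transition plausibilities determine a unique Markovian conditional plausibility measure. This is their Theorem 4.1. We call it FH4.1, and name their other results similarly.

To see what has to be proved, consider a driver who gives a degree of surprise of 2 to her car being borrowed and 3 to a fuel leak. On learning that one of the two happened, she should give the leak degree $3-2=1$. Building the prior takes only analogues of sum and product, but conditioning takes an analogue of division, which the axioms do not supply. FH's proof sketch gives the formula for the prior and does not construct the conditional measure.

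Our proof starts from the observation that the axioms already imply a cancellation law. We can therefore form fractions, and define conditional plausibility as a ratio. Coherence, the chain rule, the Markov property, and the uniqueness of conditioning then each amount to cancelling a common factor. No outside result is used.

FH4.1 cannot be proved exactly as printed, because it fails for some domains that lack the necessary ratios. We prove existence and uniqueness with conditional values in the domain of fractions, while the prior stays in the original domain. For domains with division, this is FH4.1 itself. In general, it yields FH4.1 in every case in which that statement is true. We assume that there are finitely many states, that the top value is a multiplicative unit, and that one does not condition on null events. As we explain below, these assumptions are implicit in FH4.1.

Section 2 contains the definitions and Section 3 the main proof. Section 3.1 applies the method to the simulation theorem FH4.4, assuming that null events are closed under union. Section 4 refutes FH5.1 and FH5.5, which concern partially specified transitions, and repairs the first under a stronger hypothesis. Earlier work is discussed in Section 5, and Section 6 concludes.

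## 2 PLAUSIBILITY MEASURES

Let $\mathcal S$ be a set of states with an initial state $s_0$. A *run* is an infinite sequence of states starting at $s_0$. Given a set $W$ of runs, $S_i=s$ is the event that the state at time $i$ is $s$. An *$n$-prefix* $[s_0,\dots,s_n]$ is the set of runs that begin with these states, and a *time-$n$ event* is a Boolean combination of events $S_i=s$ with $i\le n$. Events are drawn from an algebra $\mathcal F$ that contains all of these.

Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top\ne\bot$. A *plausibility measure* is a map $\mathrm{Pl}:\mathcal F\to D$ such that $\mathrm{Pl}(\emptyset)=\bot$, $\mathrm{Pl}(W)=\top$, and

**A1.** $A\subseteq B$ implies $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$.

An event of plausibility $\bot$ is *null*. An event $A$ is *believed* given $E$ if $\mathrm{Pl}(E\cap A)>\mathrm{Pl}(E\setminus A)$. The measure is *qualitative* if, for pairwise disjoint $A,B,C$,

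**A2.** $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$ and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$ together imply $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.

A *conditional* plausibility measure consists of a *prior* $\mathrm{Pl}(\cdot)=\mathrm{Pl}(\cdot|W)$ and a plausibility measure $\mathrm{Pl}(\cdot|E)$ for each non-null $E$, such that

**C1.** $\mathrm{Pl}(A|C\cap E)\le\mathrm{Pl}(B|C\cap E)$ iff $\mathrm{Pl}(A\cap C|E)\le\mathrm{Pl}(B\cap C|E)$.

Here and below, a condition is imposed whenever its terms are defined. FH allow conditioning on every nonempty event, but for a null $C$, C1 would give $\top=\mathrm{Pl}(W|C)\le\mathrm{Pl}(\emptyset|C)=\bot$. Their convention is thus the special case of ours in which only $\emptyset$ is null.

An *algebraic domain* has two binary operations, $\oplus$ and $\otimes$. We write $de$ for $d\otimes e$. The requirements are these:

- $\oplus$ is commutative and monotonic, with $d\oplus\bot=d$ and $d\oplus\top=\top$.
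- $\otimes$ is commutative and associative, distributes over $\oplus$, and satisfies $d\bot=\bot$.
- $\otimes$ is strictly monotonic: $d<d'$ and $e\ne\bot$ imply $de<d'e$.

In particular, $\otimes$ is monotonic, and a product of values other than $\bot$ is not $\bot$. A conditional measure is *structured over* $D$ if it satisfies additivity and the chain rule:
$$\mathrm{Pl}(A\cup B|E)=\mathrm{Pl}(A|E)\oplus\mathrm{Pl}(B|E)\quad\text{for disjoint }A,B,$$
$$\mathrm{Pl}(A|B\cap E)\,\mathrm{Pl}(B|E)=\mathrm{Pl}(A\cap B|E).$$
It is *Markovian*, with *transition plausibilities* $t_{s,s'}$, if it is structured and
$$\mathrm{Pl}(S_{n+1}=s'\mid E\cap(S_n=s))=t_{s,s'}\tag{M}$$
for all $n$, $s$, $s'$ and all time-$n$ events $E$. This combines FH's two conditions, independence of the past and independence of the time.

We assume throughout that $d\top=d$. FH do not list this law, but it holds in any domain that carries a structured measure. Indeed, the chain rule with $A=B=E=W$ gives $\top\top=\top$. Put $e=d\top$. Then $e\top=e$ and $(d\oplus e)\top=e\oplus e=d(\top\oplus\top)=e$. Since $d,e\le d\oplus e$, strict monotonicity forces $d=d\oplus e=e$.

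The basic example of an algebraic domain is $\mathbb N^*=\mathbb N\cup\{\infty\}$, ordered in reverse, with $\oplus=\min$ and $\otimes=+$. It is the domain of *$\kappa$-rankings* [Spohn 1988]. Structured measures over $\mathbb N^*$ are qualitative, since numerically $\min(a,b)<c$ and $\min(a,c)<b$ imply $a<\min(b,c)$.

## 3 MARKOVIAN BELIEF CHANGE

In a partial order, strict monotonicity alone does not let us cancel a factor. Together with the other axioms, it does.

**Lemma 3.1:** *In an algebraic domain, $a\oplus b$ is the least upper bound of $a$ and $b$, so $\oplus$ is associative. Moreover, if $e\ne\bot$, then $ae\le be$ iff $a\le b$.*

**Proof:** We have $a=a\oplus\bot\le a\oplus b$, and likewise $b\le a\oplus b$. If $a,b\le c$, then $a\oplus b\le c\oplus c=c(\top\oplus\top)=c$. This proves the first claim. If $ae\le be$, then $(a\oplus b)e=ae\oplus be=be$. Strict monotonicity rules out $b<a\oplus b$, so $a\le b$. The converse is monotonicity. ∎

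We now form fractions in the usual way. Consider the symbols $a/b$ with $a\le b\ne\bot$, and put
$$a/b\le c/d\ \text{ iff }\ ad\le cb,\qquad\qquad (a/b)(c/d)=ac/bd.$$
Let $D^*$ be the result of identifying two fractions when each is below the other.

**Lemma 3.2:** *With least upper bound as $\oplus$, $D^*$ is an algebraic domain, and $a\mapsto a/\top$ embeds $D$ in it. Fractions with a common denominator are compared and added by their numerators.*

**Proof:** If $ad\le cb$ and $cg\le fd$, then $adg\le cbg\le fdb$. Cancelling $d$ shows that the order is transitive. Cancellation also shows that $a/b\le c/b$ iff $a\le c$. The least and greatest elements are $\bot/\top$ and $\top/\top$.

A fraction $f/g$ is above both $a/b$ and $c/b$ iff $(a\oplus c)g\le fb$, so their least upper bound is $(a\oplus c)/b$. Any two fractions have a common denominator, since $a/b=ae/be$ for $e\neq\bot$. Thus $\oplus$ is defined and satisfies its axioms.

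By cancellation, multiplying by $c/d$ preserves and reflects the order when $c\ne\bot$. When $c=\bot$, it gives the least element. Hence the product is well defined and strictly monotonic. The commutative, associative, unit and distributive laws are inherited from $D$, the last by using a common denominator. Taking all denominators to be $\top$ gives the embedding. ∎

We regard $D$ as a subset of $D^*$, so that $(a/b)\,b=a$. We say that $D$ *has division* if, whenever $a\le b\ne\bot$, there is $c\in D$ with $cb=a$. This says precisely that $D^*=D$. For example, $\mathbb N^*$ has division.

Call $\mu:\mathcal F\to D$ an *additive prior* if $\mu(\emptyset)=\bot$, $\mu(W)=\top$, and $\mu(A\cup B)=\mu(A)\oplus\mu(B)$ for disjoint $A,B$. Such a map is monotonic.

**Lemma 3.3:** *An additive prior $\mu$ is the prior of exactly one structured measure over $D^*$, namely $\mathrm{Pl}(A|B)=\mu(A\cap B)/\mu(B)$.*

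**Proof:** The chain rule requires $\mathrm{Pl}(A|B)\,\mu(B)=\mu(A\cap B)$. By cancellation in $D^*$, the stated fraction is the only solution.

Conversely, define Pl by this formula. For fixed $B$ the denominator is fixed, so $\mathrm{Pl}(\cdot|B)$ is an additive plausibility measure. Both sides of C1 say that $\mu(A\cap C\cap E)\le\mu(B\cap C\cap E)$. The chain rule is the identity $(a/b)(b/c)=a/c$. ∎

For the main theorem, $W$ is the set of all runs and $\mathcal F$ is generated by the events $S_i=s$. Since $\oplus$ is a binary operation, the sum over $\mathcal S$ in FH4.1 presupposes that $\mathcal S$ is finite.

**Theorem 3.4:** *Let $\mathcal S$ be finite, let $D$ be an algebraic domain with unit $\top$, and let $t_{s,s'}\in D$ satisfy $\bigoplus_{s'}t_{s,s'}=\top$ for each $s$. There is exactly one Markovian measure over $D^*$ with transition plausibilities $t_{s,s'}$. Its prior takes values in $D$.*

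**Proof:** Give the prefix $p=[s_0,\dots,s_n]$ the weight $w(p)=t_{s_0,s_1}\cdots t_{s_{n-1},s_n}$, with $w([s_0])=\top$. For a time-$n$ event $A$, let $\mu(A)$ be the sum of the weights of the $n$-prefixes contained in $A$. Replacing $n$ by $n+1$ replaces each term $w(p)$ by $\bigoplus_{s'}w(p)\,t_{s_n,s'}=w(p)$. Thus $\mu$ does not depend on $n$. Computing it for two disjoint events with a common $n$ shows that it is an additive prior.

Let Pl be the measure given by Lemma 3.3. If $B$ is a time-$n$ event contained in $S_n=s$, then distributivity gives
$$\mu(B\cap(S_{n+1}=s'))=t_{s,s'}\,\mu(B).$$
For non-null $B$, dividing by $\mu(B)$ gives (M).

For uniqueness, let $\mathrm{Pl}'$ be Markovian with the same transition plausibilities. For each $n$-prefix $p$ ending in $s$,
$$\mathrm{Pl}'(p\cap(S_{n+1}=s'))=t_{s,s'}\,\mathrm{Pl}'(p).\tag{1}$$
If $p$ is null, both sides are $\bot$. Otherwise, (1) follows from the chain rule and (M). By induction, $\mathrm{Pl}'(p)=w(p)$ for all $p$. By additivity, the prior of $\mathrm{Pl}'$ is $\mu$, and so $\mathrm{Pl}'=\mathrm{Pl}$ by Lemma 3.3. ∎

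FH4.1 is the same assertion with $D$ in place of $D^*$.

**Corollary 3.5:** *Under the hypotheses of Theorem 3.4, there is at most one Markovian measure over $D$ with the given transition plausibilities. One exists iff $\mu(A\cap B)/\mu(B)\in D$ for all $A$ and all non-null $B$. In particular, one exists if $D$ has division.*

**Proof:** A Markovian measure over $D$ is also one over $D^*$, so it must be the measure of Theorem 3.4. ∎

To recover FH's convention that every nonempty event can be conditioned on, delete the runs that use a transition of plausibility $\bot$. FH also count probability among their examples, although $[0,1]$ is not closed under addition. The proofs of Lemma 3.3 and Theorem 3.4 apply to it unchanged, with ordinary sums and fractions.

We next check that the passage to $D^*$ cannot be avoided.

**Example 3.6:** The subset $D=\{0,2,3,4,\dots,\infty\}$ of $\mathbb N^*$ is closed under $\min$ and $+$, so it is an algebraic domain. Let $\mathcal S=\{0,1,2\}$ with $s_0=0$, and let every row of the transition table be $(0,2,3)$. The chain rule requires
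$$\mathrm{Pl}(S_1=2\mid S_1\ne0)+2=3,$$
which has no solution in $D$. So FH4.1 fails for this domain.

Nor can strict monotonicity be weakened to monotonicity, as FH suggest in their footnote 5. Take $\langle[0,1],\max,\min\rangle$ with two states, $s_0=0$, $t_{0,0}=t_{1,1}=1$, and $t_{0,1}=t_{1,0}=1/2$. By (1), both $[0,1]$ and $[0,1,0]$ have plausibility $1/2$. Then C1 gives $\mathrm{Pl}(S_2=0\mid[0,1])=1$, contrary to (M). ∎

### 3.1 Characterizing Markovian Belief Change

Suppose that each state is labeled with the formulas true in it. The agent observes a formula at each step, and holds beliefs about the current state. As in FH, the events described by formulas are assumed to lie in $\mathcal F$.

FH4.4 says that, up to any fixed time, the beliefs produced by a qualitative measure are also produced by a qualitative Markovian one. FH's sketch uses histories as states. A further step is needed, because a Markovian measure must be structured, whereas the given prior need not be additive. Lemma 3.3 reduces this step to finding an additive prior with the same beliefs. Here $\mathcal S$ may be infinite and $W$ may be any set of runs.

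**Theorem 3.7:** *Let* Pl *be a qualitative measure for which the union of two null events is null. There is a qualitative Markovian measure, on another labeled system, that gives the same beliefs after every finite sequence of observations.*

The hypothesis on null events is automatic under FH's convention on conditioning.

**Proof:** Let $I$ be the set of non-null events. Let $V$ consist of the vectors in $\mathbb N^I$, in reverse pointwise order, and a single least element $\infty$. With pointwise $\min$ and $+$, this is an algebraic domain with division.

For $C\in I$, write $A\lhd C$ if $\mathrm{Pl}(A\setminus C)<\mathrm{Pl}(C)$. By A1, this property passes from $A$ to its subevents. For disjoint $A$ and $B$, we claim:

(∗) If $A\lhd C$, and either $B\lhd C$ or $\mathrm{Pl}(B)<\mathrm{Pl}(A)$, then $A\cup B\lhd C$.

Indeed, $A\lhd C$ gives $\mathrm{Pl}(C\cup B)>\mathrm{Pl}(A\setminus C)$, and either alternative gives $\mathrm{Pl}(C\cup A)>\mathrm{Pl}(B\setminus C)$. Now apply A2 to $C$, $A\setminus C$, and $B\setminus C$.

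Let $\rho(A)$ be the indicator vector of $\{C\in I:A\lhd C\}$. Set $\mu(A)=\infty$ if $A$ is null, and $\mu(A)=\rho(A)-\rho(W)\in\mathbb N^I$ otherwise. By (∗), $\rho(A\cup B)=\min(\rho(A),\rho(B))$ for disjoint $A,B$. Null events are closed under union, and $\rho$ maps each of them to the all-ones vector. It follows that $\mu$ is an additive prior.

Now let $A$ and $B$ be disjoint and non-null. If $\mathrm{Pl}(B)<\mathrm{Pl}(A)$, then (∗) shows that $A\lhd C$ implies $B\lhd C$, so $\mu(B)\le_V\mu(A)$. Conversely, if $\mu(B)\le_V\mu(A)$, then $A\lhd A$ yields $B\lhd A$, which says that $\mathrm{Pl}(B)<\mathrm{Pl}(A)$. Applied in both directions, this also rules out $\mu(A)=\mu(B)$. Therefore
$$\mathrm{Pl}(B)<\mathrm{Pl}(A)\quad\text{iff}\quad\mu(B)<_V\mu(A).$$
The same equivalence is immediate if either event is null. Belief and A2 involve only strict comparisons of disjoint events, so $\mu$ is qualitative and gives the same beliefs as Pl. Extend it to a structured measure by Lemma 3.3.

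Finally, rename each run $r$ as the run whose state at time $n$ is the history $\langle r(0),\dots,r(n)\rangle$. Label a history as its last state is labeled. A history $h$ can occur at only one time $n$, and every time-$n$ event contains or misses the event $S_n=h$. Thus (M) holds trivially. ∎

## 4 PARTIALLY SPECIFIED TRANSITIONS

We return to a finite state space, and suppose that the agent only compares transitions. A *set of constraints* is a preorder $\le_t$ on variables $x_{s,s'}$ together with a least element $\bot$. A transition is *possible* unless $x_{s,s'}\le_t\bot$. A Markovian measure is *consistent* with the constraints if substituting $t_{s,s'}$ for $x_{s,s'}$ preserves both the weak and the strict inequalities. The *row* of $s$ consists of the variables $x_{s,s'}$ for $s'\in\mathcal S$.

FH call the constraints *safe* if no variable is strictly above an entire row. FH5.1 asserts that safe constraints are consistent with some qualitative Markovian measure. We need a stronger condition. Call the constraints *strongly safe* if every row contains a variable that is possible and has no variable strictly above it. The two conditions agree if some transition is possible and every row has a greatest element, as when staying put is always the most plausible move.

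The need for the stronger condition comes from the effect of A2 on ties.

**Lemma 4.1:** *If* Pl *is qualitative, $A,B,C$ are pairwise disjoint, and $\mathrm{Pl}(B)=\mathrm{Pl}(C)$, then $\mathrm{Pl}(A)$ and $\mathrm{Pl}(B)$ are comparable.*

**Proof:** Let $b=\mathrm{Pl}(B)$. If $\mathrm{Pl}(A\cup B)$ or $\mathrm{Pl}(A\cup C)$ equals $b$, then $\mathrm{Pl}(A)\le b$. Otherwise both exceed $b$, and A2 gives $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)\ge b$. ∎

**Theorem 4.2:** *Let $\mathcal S$ be finite.*

*(a) Strongly safe constraints are consistent with a qualitative Markovian measure over $\mathbb N^*$.*

*(b) If every state can be reached from every other by possible transitions, then constraints that are consistent with a qualitative Markovian measure are strongly safe.*

**Proof:** For (a), assign $\infty$ to each impossible variable. Assign to each possible variable $x$ the largest $k$ for which there is a chain $x<_t y_1<_t\dots<_t y_k$. This assignment preserves weak and strict inequalities in the order of $\mathbb N^*$, and every row contains a 0. Now apply Corollary 3.5.

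For (b), fix a state $s$ and a prefix $p$ that reaches it by possible transitions. By (1), $p$ is not null. Conditioning on $p$ shows that $\bigoplus_{s'}t_{s,s'}=\top$.

Suppose that $s\to a$ and $s\to b$ are distinct possible transitions. Extend them, using possible transitions, to walks $u$ and $v$ from $s$ back to $s$. Concatenation gives three pairwise disjoint prefixes
$$p\,u\,v\,a,\qquad p\,u\,v\,b,\qquad p\,v\,u\,b.$$
By (1) and commutativity, their plausibilities are $e\,t_{s,a}$, $e\,t_{s,b}$, and $e\,t_{s,b}$, for some $e\ne\bot$. By Lemma 4.1 and cancellation, $t_{s,a}$ and $t_{s,b}$ are comparable.

The values in the row of $s$ thus form a finite chain with least upper bound $\top$, so one of them is $\top$. Its variable is possible and has no variable strictly above it. ∎

**Example 4.3:** Let $\mathcal S=\{0,1\}$, and impose only
$$x_{0,0}<_t x_{1,0},\qquad x_{0,1}<_t x_{1,1}.$$
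These constraints are safe and all transitions are possible, but the row of 0 has no maximal variable. By Theorem 4.2(b), FH5.1 is false. It would not help to allow possible transitions to take the value $\bot$. The constraints keep the row of 1 above $\bot$, and a $\bot$ in the row of 0 would force the other entry to be $\top$.

FH5.5 asserts further that some qualitative Markovian measure orders prefixes exactly by the order induced from the constraints. On 1-prefixes, that order is $\le_t$ itself. Take $\mathcal S=\{0,1,2\}$ with $s_0=0$, and impose only $x_{0,1}=_t x_{0,2}$. Then $[0,1]$ and $[0,2]$ would be tied, and $[0,0]$ would be incomparable to them, contradicting Lemma 4.1. So FH5.5 fails even for strongly safe constraints. ∎

## 5 RELATED WORK

The framework, the product formula for prefixes, and the use of histories as states are due to FH. The product formula is forced by (1), and the check that it is consistent across times is the usual one for Markov chains. Our contribution to the main theorem is the treatment of conditioning, which their sketch leaves out.

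The closest detailed treatment that we know of is Halpern's [2001], which gives conditions for reconstructing a plausibility measure from the tables of a Bayesian network. We follow it in leaving conditioning on null events undefined. It imposes algebraic laws only on restricted sets of tuples, and postulates cancellation as an axiom (Alg4). That setting covers more examples than FH's, but requires keeping track of where each law applies. In FH's setting, Lemma 3.1 removes both the bookkeeping and the extra axiom. Friedman's thesis [1997] develops the wider approach to belief change; we have not compared our proofs with its text.

Several ingredients are standard. That addition is a least upper bound when $\top$ is both absorbing and a multiplicative unit is familiar from c-semirings [Bistarelli, Montanari, and Rossi 1997]. Semirings of quotients are classical; see [Smith 1966]. The idea of enlarging a plausibility domain to make room for conditioning appears in [Friedman and Halpern 1995, Theorem 3.8].

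The relation $\lhd$ is essentially the ordering of formulas used by Kraus, Lehmann, and Magidor [1990] in their representation theorem. Dubois, Fargier, and Prade [1998] represent partial confidence orders by families of complete ones, and observe that deductive closure of beliefs restricts ties between disjoint events. The vector-valued prior of Theorem 3.7 and Lemma 4.1 are in the same spirit.

## 6 DISCUSSION

Once cancellation has been derived, Markovian plausibility measures can be constructed by the arithmetic of fractions. This proves FH's main theorem for domains with division, and identifies exactly when it holds for other domains.

For partially specified transitions, our answer is less complete. Strong safety is always sufficient, but we have shown it to be necessary only when the possible transitions form a strongly connected graph. We do not characterize the satisfiable constraints for other graphs.
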